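\documentclass{easychair}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\obar}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pstar}{p^{*}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\modelset}{{\cal M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Certifying Floating-Point Weighted Model Counts \\ by Random Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{}
\titlerunning{Certifying Weighted Model Counts by Random Perturbation}

\begin{document}

\maketitle

\begin{abstract}
A weighted model counter typically compiles a formula into d-DNNF and evaluates the resulting arithmetic circuit. When weights can be negative, floating-point evaluation may lose all of its digits. The established safeguards, interval and rational arithmetic, can need a number of bits proportional to the number of variables, even when floating point is accurate.

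This paper shows that floating-point evaluation can check itself. The circuit is evaluated $r$ more times with random noise, at a noise level that is itself random, and only the outputs are compared. For every d-DNNF formula and all real weights, this test accepts a result having fewer than $D$ correct digits with probability at most $2^{-r}$. It always accepts once the fraction has $\pstar+7\log_2 m+17$ bits, where $m$ is the circuit size and $\pstar$ is the least precision at which every pattern of rounding errors leaves $D$ digits correct. We assume the standard rounding model without overflow or underflow. The test extends to all division-free circuits, with an added cost logarithmic in their degree. A second test, which compares all intermediate values and requires them to be nonzero, also covers division and square roots.

For independent random weights of arbitrary signs whose log-ratios have bounded density, we prove that $\pstar=O(D+k+\log m)$ with high probability. Here $k$ is the decision depth of a decision-DNNF formula, or the primal treewidth when the formula is compiled along an elimination order. On an $n$-variable formula of treewidth one with uniform weights in $[-1,1]$, our test needs $O(D+\log n)$ bits, while interval arithmetic needs $\Omega(n)$.
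\end{abstract}

\section{Introduction}

Weighted model counting assigns a weight to every literal of a Boolean formula and asks for the sum, over all satisfying assignments, of the product of their literal weights. A common approach compiles the formula into deterministic decomposable negation normal form (d-DNNF)~\cite{darwiche-marquis}. The count is then the value of an arithmetic circuit, which may have a billion nodes. Floating point evaluates this circuit quickly but gives no indication of how many digits are correct. Rational arithmetic is exact, but the length of its operands grows with the number of variables $n$.

Bryant~\cite{bryant} showed that the difficulty disappears for nonnegative weights: evaluating a decision-DNNF formula then loses only $\log_2 n+O(1)$ bits. For weights of both signs he gave a formula that loses $\Theta(n)$ bits, and he proposed trying interval arithmetic at increasing precisions before falling back on rational arithmetic. In his experiments with randomly signed weights, floating point was usually accurate and intervals usually confirmed this. Neither observation came with a bound. Two questions remain. Can a count with mixed signs be certified at about the precision that its evaluation really needs? And when is that precision small?

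This paper answers the first question for all d-DNNF formulas and all weights, provided that the certificate may be wrong with an exponentially small probability. Let $\pstar(D)$ be the least fraction size at which every possible pattern of rounding errors leaves $D$ decimal digits correct. No error bound that holds for all such patterns can succeed with fewer bits. We show that $\pstar(D)+7\log_2 m+17$ bits suffice to certify $D$ digits for a circuit with $m$ nodes (Theorem~\ref{thm:test}). The method repeats the evaluation $r$ times with a small random perturbation at every node and checks that the outputs agree with the unperturbed one. It accepts an inaccurate result with probability at most $2^{-r}$. As in primality testing, this probability is over the coins of the algorithm, and the bound holds for every input.

Perturbing a computation to estimate its error is an old heuristic, and we show that it can be fooled when the size of the noise is fixed. Our change is to draw that size log-uniformly from a range of $O(\log m)$ bits. A polynomial can stay near a wrong value over many scales, but the number of such scales is only logarithmic in its degree. The resulting guarantee (Theorem~\ref{thm:probe}) needs no linearization and no statistical model of rounding. It applies to any circuit of additions, subtractions, and multiplications, with an overhead logarithmic in its size and degree. For programs of any degree, possibly with divisions and square roots, we prove a companion rule: if all intermediate values are nonzero and agree with one perturbed run to half the working precision, then they are correct to that precision, except with a small, explicit probability (Theorem~\ref{thm:half}).

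For the second question, we consider independent random weights with arbitrary signs and with log-ratios of bounded density. We prove that $\pstar(D)=O(D+k+\log m)$ with high probability, where $k$ is a structural parameter that we call the \emph{context width} (Theorem~\ref{thm:random}). It is at most the decision depth of a decision-DNNF formula, and at most one more than the treewidth for the usual compilation along an elimination order. Interval arithmetic has no such bound. With uniform weights in $[-1,1]$, it needs $\Omega(n)$ bits on a formula of context width one (Theorem~\ref{thm:interval}). Some structural condition is necessary, since the same weights give $\pstar(1)=\Omega(n)$ on an OBDD of linear size (Theorem~\ref{thm:wide}).

These results have limits. Our benchmark $\pstar$ belongs to the given circuit, and so an evaluation that relies on massive cancellation still needs high precision. The results on random weights concern continuous distributions. We report no experiments, and we have not tuned the constants.

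The closest previous work is stochastic arithmetic, comprising the CESTAC method of La~Porte and Vignes~\cite{vignes} and Parker's Monte Carlo arithmetic~\cite{parker}. The usual justification of CESTAC assumes that perturbed results are normally distributed around the true value. Kahan~\cite{kahan} showed that probabilistic error estimates of this kind can fail badly. Sohier et al.~\cite{sohier} removed the normality assumption, but their confidence intervals describe the spread of perturbed results around a chosen reference, not the distance to an unknown true value. Statistical condition estimation~\cite{dixon,kenney-laub} has rigorous guarantees for norms of linear maps and hence for first-order errors. For sum-product circuits with multilinear errors, which include ours, de~Oliveira~Castro et al.~\cite{castro} bound the error of stochastic rounding. Their bound contains the ratio between the evaluation with absolute values and the true result, which is exponential in Theorem~\ref{thm:interval}. We are not aware of an earlier perturbation test that has been proved sound on all inputs. Our proofs borrow the node-shifting argument behind the Remez inequality~\cite{borwein-erdelyi} and the fractional moment method of Aizenman and Molchanov~\cite{aizenman-molchanov}.

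Sections~\ref{sect:formulas} and~\ref{sect:rounding} give background on formulas and rounding errors. Section~\ref{sect:certify} presents the test, its analysis, and its extension to other computations. Section~\ref{sect:random} treats random weights, and Section~\ref{sect:conclusion} concludes.

\section{Formulas and Arithmetic Circuits}
\label{sect:formulas}

A formula over a set $X$ of $n$ variables is built from literals by binary conjunction and disjunction, with sharing of subformulas. It is in \emph{d-DNNF} when the arguments of each conjunction have no variable in common and the arguments of each disjunction have no model in common. It is \emph{smooth} when the arguments of each disjunction contain the same variables. It is in \emph{decision-DNNF} when each disjunction has the form $(x\land\phi_1)\lor(\obar{x}\land\phi_2)$, where either $\phi_i$ may be absent. An ordered binary decision diagram (OBDD) for a nonconstant function becomes such a formula once its constants are simplified away.

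Each literal $\ell$ has a real weight $w(\ell)$. Viewing an assignment $\alpha$ as a set of literals, we write $w(\alpha)=\prod_{\ell\in\alpha}w(\ell)$. The \emph{weighted count} of $\phi$ is $w(\phi)=\sum_{\alpha\in\modelset(\phi)}w(\alpha)$, where $\modelset(\phi)$ is its set of models.

An \emph{arithmetic circuit} is a sequence of nodes $1,\ldots,m$. Each node is a real constant or the sum, difference, or product of two earlier nodes. We write $V$ for the value of node $m$. A d-DNNF formula gives a circuit with $V=w(\phi)$ by turning conjunctions into products and disjunctions into sums, in one of two ways~\cite{bryant}:
\begin{enumerate}
\item If $\phi$ is smooth and contains every variable, each literal $\ell$ becomes the constant $w(\ell)$.
\item If $s(x)=w(x)+w(\obar{x})$ is nonzero for all $x$, we can \emph{rescale}. Each literal $\ell$ of $x$ becomes the constant $w(\ell)/s(x)$, and the result is multiplied by the constants $s(x)$ for $x\in X$.
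\end{enumerate}
We call either one the \emph{circuit of} $\phi$.

\section{Rounding Errors and Stable Precision}
\label{sect:rounding}

We use binary floating point with a $p$-bit fraction and let $\eps=2^{-p}$. Loading a constant or performing an operation produces the exact result multiplied by some $1+e$ with $|e|\leq\eps$. The rounding rule can be any deterministic rule with this property. We assume that overflow and underflow do not occur, which a 64-bit exponent ensures in practice~\cite{bryant}. For an integer $D\geq1$, we say that $c$ \emph{has $D$ digits} when $|c-V|\leq10^{-D}|V|$.

For $\delta\in\mathbb{R}^m$, let $F(\delta)$ be the output of the circuit when the result of each node $g$ is multiplied by $1+\delta_g$ before it is used. Then $F$ is a polynomial with $F(0)=V$. An ordinary floating-point evaluation returns $F(\delta)$ for some $\delta$ with $\|\delta\|_\infty\leq\eps$. Let $d$ be an upper bound on the total degree of $F$, and let $d_1$ be an upper bound on its degree in each single variable, with $1\leq d_1\leq d$. In the circuit of a d-DNNF formula, the two arguments of a product depend on disjoint sets of nodes. We can therefore take
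\begin{equation}
d_1=1,\qquad d=m. \label{eqn:degree}
\end{equation}

The \emph{stable precision} $\pstar(D)$ is the least real $q\geq0$ such that
\begin{equation}
|F(\delta)-V|\;\leq\;10^{-D}\,|V|\qquad\text{whenever }\|\delta\|_\infty\leq2^{-q}. \label{eqn:pstar}
\end{equation}
It is finite when $V\neq0$, and we set it to $\infty$ when no such $q$ exists. It is the precision that an ideal worst-case analysis of this circuit, with these weights, would prescribe. A method can beat it only by using more information about the errors, for example that some operations happen to be exact.

\begin{lemma}
\label{lem:digit}
For every circuit, $\pstar(D+1)\leq\pstar(D)+\log_2(12d)$.
\end{lemma}

To see this, fix $\delta$ with $\|\delta\|_\infty\leq2^{-\pstar(D)}$ and let $M=10^{-D}|V|$. The polynomial $P(t)=F(t\delta)-V$ has degree at most $d$, vanishes at $0$, and is bounded by $M$ on $[-1,1]$. Bernstein's inequality~\cite{borwein-erdelyi} states that $|P'(t)|\leq dM/\sqrt{1-t^2}$ for $|t|<1$. Hence $|P(t)|\leq M/10$ for $|t|\leq1/(12d)$. \hfill$\Box$

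\section{Certifying an Evaluation with Arbitrary Weights}
\label{sect:certify}

Throughout this section the circuit and its constants are arbitrary. All probabilities are over the random choices of the algorithm.

\subsection{Noisy Evaluation}
\label{sect:noisy}

A \emph{noisy evaluation} at level $0<t\leq1/2$ and precision $p\geq6$ performs these steps at each node $g$:
\begin{enumerate}
\item Compute the rounded result of the node as usual.
\item Draw $\eta_g$ independently and uniformly from $[-1,1]$, and form a $p$-bit number $f_g$ within $2\eps$ of $1+t\eta_g$. Only $O(p)$ bits of $t$ and $\eta_g$ are needed.
\item Multiply the result by $f_g$ and round again.
\end{enumerate}
The output is $F(\delta)$, where $1+\delta_g=f_g(1+e)(1+e')$ and $e,e'$ are the two rounding errors. Since $2\eps+(3/2+2\eps)(2\eps+\eps^2)\leq6\eps$, we have
\begin{equation}
|\delta_g-t\eta_g|\leq6\eps,\qquad\text{and $\delta_g$ depends only on $t,\eta_1,\ldots,\eta_g$.} \label{eqn:causal}
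\end{equation}
We will use nothing else about the rounding.

Agreement among noisy evaluations at a level known in advance is not evidence of accuracy. Consider the formula
\[
\Bigl[y\land\bigwedge_{i=0}^{n}(x_i\lor\obar{x}_i)\Bigr]\lor\obar{y},
\]
with $w(y)=1/2$, $w(x_0)=2^{p+2}$, and $w(x_i)=1/(4t)$ for $i\geq1$. The two weights of each variable sum to one, and so the count is $1$. With rounding to nearest, the term for $x_0$ evaluates to zero, and the ordinary evaluation returns $1/2$.

In a noisy evaluation, the term for $x_0$ is $O(2^p)$. Each other term contributes a factor $1+(\eta-\eta')/4+O(t+\eps/t)$, where $\eta,\eta'$ are the noise variables of its literals. By Jensen's inequality, $\Exp\ln(1+(\eta-\eta')/4)<0$. If $t$ and $\eps/t$ are small enough, Hoeffding's inequality shows that the product of these $n$ factors is $e^{-\Omega(n)}$, except with probability $e^{-\Omega(n)}$. When $n$ is a large multiple of $p$, almost every noisy evaluation thus returns $1/2+O(t)$, confirming the wrong answer.

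\subsection{Choosing the Noise Level at Random}

The example must be tuned to the level $t$. The next lemma shows that no polynomial can be tuned to many levels at once. For a set $U$ of positive reals, let $\Lambda(U)=\int_U dt/t$ be its logarithmic measure.

\begin{lemma}
\label{lem:remez}
Let $P$ be a real polynomial of degree at most $d$ with $P(0)\neq0$. Then the set $U=\{t>0:|P(t)|\leq|P(0)|/2\}$ satisfies $\Lambda(U)\leq2\ln(2d)$.
\end{lemma}

The proof is the classical argument for the Remez inequality, with ratios in place of differences. Let $R=4d^2$ and suppose that $\Lambda(U)>\ln R$. Let $T_d$ be the Chebyshev polynomial of degree $d$, and let $C(s)=T_d\bigl((R+1-2s)/(R-1)\bigr)$. There are points $1=s_0<\cdots<s_d=R$ with $C(s_i)=(-1)^i$.

The set $U$ is closed and bounded away from $0$. Let $t_i$ be the largest $t$ with $\Lambda(U\cap(0,t])=\ln s_i$. Then $t_i\in U$, and $t_j/t_i\geq s_j/s_i$ whenever $j>i$. It follows that $|1-t_i/t_j|\geq|1-s_i/s_j|$ for all $i\neq j$. Lagrange interpolation at the points $t_i$ gives
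\[
|P(0)|\;\leq\;\frac{|P(0)|}{2}\sum_{i}\prod_{j\neq i}\frac{1}{|1-t_i/t_j|}
\;\leq\;\frac{|P(0)|}{2}\sum_{i}\prod_{j\neq i}\frac{1}{|1-s_i/s_j|}
\;=\;\frac{|P(0)|}{2}\,C(0).
\]
The last step interpolates $C$ at the points $s_i$, using the fact that $\prod_{j\neq i}(1-s_i/s_j)$ has sign $(-1)^i$. Finally, $C(0)=(a+1/a)/2$ with $a=\bigl((2d+1)/(2d-1)\bigr)^d$. Since $\operatorname{artanh}(x)/x$ increases on $(0,1)$, we have $0<\ln a=2d\operatorname{artanh}(1/(2d))\leq\ln3$. Thus $C(0)\leq5/3$, a contradiction. \hfill$\Box$

\subsection{Accounting for Rounding}

Lemma~\ref{lem:remez} will apply to the ideal perturbation $t\eta$. The actual perturbation $\delta$ differs from it slightly, but $F(\delta)$ can be very far from $F(t\eta)$, since we cannot assume that the circuit is stable. We therefore compare probabilities instead of values.

\begin{lemma}
\label{lem:hybrid}
Let $c$ and $\theta$ be real, and let $S=\{z\in\mathbb{R}^m:|F(z)-c|<\theta\}$. A noisy evaluation at level $t$ satisfies
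\[
\Pr[\delta\in S]\;\leq\;\Pr[t\eta\in S]+12\,m\,d_1\,\eps/t.
\]
\end{lemma}

The proof replaces one coordinate at a time. Let
\[
\delta^{(g)}=(\delta_1,\ldots,\delta_g,\,t\eta_{g+1},\ldots,t\eta_m),
\]
so that $\delta^{(0)}=t\eta$ and $\delta^{(m)}=\delta$. The vectors $\delta^{(g-1)}$ and $\delta^{(g)}$ differ only in coordinate $g$. Condition on all $\eta_j$ with $j\neq g$. By~(\ref{eqn:causal}), this fixes every other coordinate of both vectors. As a function of the remaining coordinate, $F-c$ is a polynomial $P$ of degree at most $d_1$.

If $P$ is constant, both vectors lie in $S$ or neither does. Otherwise the equation $|P|=\theta$ has at most $2d_1$ solutions. If exactly one of the vectors lies in $S$, then a solution lies between $t\eta_g$ and $\delta_g$, and hence within $6\eps$ of $t\eta_g$. Since $t\eta_g$ is uniform on an interval of length $2t$, this has probability at most $2d_1\cdot12\eps/(2t)$. Summing over $g$ completes the proof. \hfill$\Box$

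\medskip

A \emph{probe} with parameters $b\geq1$, $L>0$, and $p\geq6$ draws $u$ uniformly from $[0,L]$ and performs a noisy evaluation at level $t=2^{-b-u}$ and precision $p$. Together, the two lemmas show that a probe is unlikely to land much closer to any given number than the true value does.

\begin{theorem}
\label{thm:probe}
Let $Y$ be the output of a probe of an arithmetic circuit with $m$ nodes, degree bounds $d$ and $d_1$, and value $V$. For every fixed real number $c$,
\begin{equation}
\Pr\bigl[\,|V-c|>2\,|Y-c|\,\bigr]\;\leq\;\frac{2\log_2(2d)}{L}+12\,m\,d_1\,2^{\,b+L-p}. \label{eqn:probe}
\end{equation}
\end{theorem}

There is nothing to prove when $c=V$. Otherwise, define $S$ as in Lemma~\ref{lem:hybrid} with $\theta=|V-c|/2$, so that the event in question is $\delta\in S$. For fixed $\eta$, the polynomial $P(t)=F(t\eta)-c$ has degree at most $d$ and $P(0)=V-c$. By Lemma~\ref{lem:remez}, the values of $u$ with $t\eta\in S$ have measure at most $2\log_2(2d)$. This gives the first term. The second comes from Lemma~\ref{lem:hybrid}, applied for each fixed $t\geq2^{-b-L}$. \hfill$\Box$

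\subsection{Achieving a Target Precision}

The following \emph{perturbation test} has a target $D$ and a repetition count $r\geq1$:
\begin{enumerate}
\item Perform an ordinary evaluation at precision $p$, giving $c$.
\item Perform $r$ independent probes, giving $Y_1,\ldots,Y_r$, and let $H=\max_i|Y_i-c|$.
\item Accept $c$ if $H\leq10^{-D}|c|/4$.
\end{enumerate}

\begin{theorem}
\label{thm:test}
Run the perturbation test on any arithmetic circuit, with $L=5\log_2(2d)$ and $b=p-L-\log_2(md_1)-7$, where $p$ is large enough that $b\geq1$.
\begin{enumerate}
\item The probability that it accepts a value not having $D$ digits is at most $2^{-r}$.
\item It always accepts when $p\geq\pstar(D)+6\log_2d+\log_2(md_1)+17$.
\end{enumerate}
In particular, for the circuit of any d-DNNF formula with any real weights, it always accepts when
\begin{equation}
p\;\geq\;\pstar(D)+7\log_2m+17. \label{eqn:main}
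\end{equation}
\end{theorem}

Write $\gamma=10^{-D}$. We prove the two parts in turn.
\begin{enumerate}
\item The right side of~(\ref{eqn:probe}) equals $2/5+12/128<1/2$. Hence $|V-c|\leq2H$ except with probability $2^{-r}$. If this inequality holds and the test accepts, then $|V-c|\leq\gamma|c|/2$. It follows that $|V|\geq|c|/2$, and so $|V-c|\leq\gamma|V|$.
\item The condition on $p$ gives $b\geq\pstar(D)+\log_2d+5$, which is at least $\pstar(D+1)+1$ by Lemma~\ref{lem:digit}. All $r+1$ evaluations have $\|\delta\|_\infty\leq2^{-b}+6\eps\leq2^{1-b}$. Each of them is therefore within $\gamma|V|/10$ of $V$, and $H\leq\gamma|V|/5\leq\gamma|c|/4$.
\end{enumerate}
Substituting~(\ref{eqn:degree}) gives~(\ref{eqn:main}). \hfill$\Box$

\medskip

A program does not know $\pstar(D)$, but it can search for it without increasing $r$.

\begin{corollary}
\label{cor:search}
There is an algorithm that, for every circuit with $V\neq0$, halts and returns a value having $D$ digits with probability at least $1-2^{-r}$. It performs $r+1$ evaluations at each of a doubling sequence of precisions, the last of which is $O(\pstar(D)+\log(2md))$.
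\end{corollary}

Let $s_j=2^j\lceil10\log_2(2md)\rceil$. At stage $j=0,1,\ldots$, run the test with $b=L=s_j$ and $p=3s_j$, stopping when it accepts. The two terms of~(\ref{eqn:probe}) are at most $2^{-j}/5$ and $2^{-j}/20$. By the argument for part~1, the probability of ever accepting a bad value is at most $\sum_j(2^{-j}/4)^r\leq2^{-r}$. By the argument for part~2, the test accepts once $s_j\geq\pstar(D+1)+1$. Lemma~\ref{lem:digit} then bounds the final precision. \hfill$\Box$

\medskip

For a weighted model counter, this means that certification costs $O(r)$ evaluations at a precision within a constant factor of $\pstar(D)+\log m$. Only the outputs are compared, and so cancellation inside the circuit is harmless unless it can affect the result. With rational weights, an exact evaluation can be interleaved with the search. This handles $V=0$ and keeps the time within a constant factor of that of rational arithmetic. The overhead in~(\ref{eqn:main}) is about 227 bits for $m=10^9$. In a hybrid strategy such as Bryant's, the natural place for the test is thus after a first attempt with intervals and before rational arithmetic.

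\subsection{Generalizing to Other Computations}

Some counting methods divide, for instance to normalize a decision diagram or to compute a determinant by elimination. Others have exponential degree. We can still certify these computations if we compare every intermediate value. A single noisy evaluation at a fixed level then suffices.

For this subsection, allow nodes to be quotients and square roots as well. Suppose that an ordinary evaluation at precision $p\geq6$ is defined and gives nonzero values $c_1,\ldots,c_m$. Let a noisy evaluation give $y_1,\ldots,y_m$, and let $Z=\max_g|y_g/c_g-1|$. We set $Z=\infty$ if the noisy evaluation is undefined.

\begin{theorem}
\label{thm:half}
In this setting, let the noise level be $t\leq\sqrt{\eps}$. Except with probability $40\,m\,\eps/t$, the following implication holds. If $Z\leq\sqrt{\eps}$, then the exact evaluation is defined, and its values $v_g$ satisfy $|v_g-c_g|\leq Z\,|c_g|$ for all $g$.
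\end{theorem}

The proof uses the noisy run to estimate the norm of a linearization and then controls the remainder, in the manner of a Newton--Kantorovich argument. Let $h=\sqrt{\eps}\leq1/8$. Write $o_g$ for the operation at node $g$, so that $c_g=(1+e_g)\,o_g(c)$ with $|e_g|\leq\eps$.

Consider values $c_j(1+z_j)$, where $|z_j|\leq h$ at the arguments of $g$. These arguments have the same signs as in $c$, and so $o_g$ is defined on them. Its value divided by $o_g(c)$ has the form $1+(Az)_g+Q_g$, where $A$ is a strictly lower triangular matrix depending only on $c$. The remainder $Q_g$ is $0$ for a constant, sum, or difference. For arguments $i$ and $j$, it is $z_iz_j$ for a product and $-z_j(z_i-z_j)/(1+z_j)$ for a quotient. It is at most $z_i^2$ in magnitude for a square root. In all cases $|Q_g|\leq3\eps$. The relative deviations $z$ of an evaluation with perturbations $\delta$ therefore satisfy
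\begin{equation}
\frac{(1+z_g)(1+e_g)}{1+\delta_g}\;=\;1+(Az)_g+Q_g. \label{eqn:linear}
\end{equation}
Let $G=(I-A)^{-1}$, which is lower triangular with unit diagonal. Let $\kappa$ be its largest absolute row sum, attained in row $i$.
\begin{enumerate}
\item Suppose that the noisy evaluation has $Z\leq h$. Since $|\delta_g|\leq h+6\eps\leq2h$, the left side of~(\ref{eqn:linear}) differs from $1+z_g-\delta_g$ by at most $8\eps+3\eps/2$. Using~(\ref{eqn:causal}), we get $z=Az+t\eta+R$ with $\|R\|_\infty\leq20\eps$. Hence $|z_i-t(G\eta)_i|\leq20\eps\kappa$.
\item Row $i$ of $G$ has an entry of magnitude at least $\kappa/m$. Conditioning on the other coordinates of $\eta$ shows that $|t(G\eta)_i|\leq40\eps\kappa$ with probability at most $40m\eps/t$. Outside this event, $Z\leq h$ implies that $20\eps\kappa\leq Z\leq h$.
\item Assume these last inequalities, and let $z^*$ be the deviations of the exact evaluation. We show by induction on $g$ that $z^*_g$ is defined and $|z^*_g|\leq20\eps\kappa$. The earlier deviations are at most $h$, and so node $g$ is defined. With $\delta=0$, Equation~\ref{eqn:linear} gives $z^*_j=(Az^*)_j+R^*_j$ for $j\leq g$, where $R^*_j=Q_j-e_j(1+z^*_j)$. We have $|R^*_j|\leq5\eps$ for $j<g$ and $|R^*_g|\leq4\eps+\eps|z^*_g|$. Multiplying by $G$ yields $|z^*_g|\leq5\eps\kappa+\eps|z^*_g|$, which completes the induction.
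\end{enumerate}
Thus $|z^*_g|\leq Z$ for all $g$. \hfill$\Box$

\medskip

Taking $t=40m\eps/\beta$ gives failure probability $\beta$, provided that this level is at most $\sqrt{\eps}$. The condition $Z\leq\sqrt{\eps}$ is then met whenever relative perturbations of size $2t$ change no node by a relative amount above $\sqrt{\eps}/3$. Since the theorem certifies the sign of every node, it also certifies branches taken on those signs. Compared with Theorem~\ref{thm:test}, it needs fewer evaluations, but it certifies only half of the working digits and requires every node to be accurate.

\section{Random Weights}
\label{sect:random}

Theorem~\ref{thm:test} reduces the cost of certification to the size of $\pstar$, which we now bound. Call a random weight assignment \emph{$B$-regular} when:
\begin{enumerate}
\item The pairs $(w(x),w(\obar{x}))$ are independent for different variables, and their entries are nonzero.
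\item For each $x$, the quantity $\ln|w(x)/w(\obar{x})|$ has a density bounded by $B$.
\end{enumerate}
There is no condition on the signs or on the range of magnitudes. By \emph{uniform weights} we mean independent weights that are uniform on $[-1,1]$. These are $\frac12$-regular, and they are the continuous version of Bryant's \textsf{Uniform$\pm$} collection. Another example starts with arbitrary nonzero weights and multiplies each $w(x)$ by $e^{\xi}$, for an independent $\xi$ uniform on $[-a,a]$. This gives $B=1/(2a)$. Discrete distributions, such as Bryant's \textsf{Limits$\pm$}, are not regular.

\subsection{Context Width}

Each model $\alpha$ of a d-DNNF formula $\phi$ has a \emph{trace} $T(\alpha)$. It contains the root, both arguments of each conjunction it contains, and the unique satisfied argument of each disjunction it contains. When rescaling is used, we add the nodes of the final product to every trace. Expanding the circuit of $\phi$ gives
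\begin{equation}
F(\delta)\;=\;\sum_{\alpha\in\modelset(\phi)}w(\alpha)\prod_{g\in T(\alpha)}(1+\delta_g). \label{eqn:trace}
\end{equation}
Indeed, the expansion has one term for each trace, and the models with a given trace are exactly the extensions of its literals. In the smooth case there is one such model. In the rescaled case, summing over the extensions supplies the factors $s(x)$ of the remaining variables.

The \emph{context} of node $g$ is the set of models whose trace contains $g$. We say that $\phi$ has \emph{context width} at most $k$ if every node has a set of pairwise contradictory partial assignments, each to at most $k$ variables, such that a model lies in its context exactly when it extends one of them. Such a set has at most $2^k$ members, since they define disjoint subcubes of density at least $2^{-k}$. Two common kinds of formula have small context width:
\begin{itemize}
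\item Suppose that a decision-DNNF formula has at most $k$ disjunctions on any path from the root. A model lies in the context of $g$ exactly when it agrees with the decisions on some path to $g$. Two such paths cannot separate at a conjunction, and so their decisions are contradictory. The context width is at most $k$.

\item Suppose that a satisfiable CNF formula has primal treewidth $\tau$. An elimination order of width $\tau$ arranges its variables in a rooted tree such that every clause lies along a path from the root. Moreover, each $x$ has a set $S_x$ of at most $\tau$ proper ancestors that share a clause with $x$ or its descendants. The standard compilation~\cite{darwiche,dechter-mateescu} creates a decision on $x$ for each assignment to $S_x$. Each branch conjoins a literal of $x$ with the matching subformulas for the children of $x$. A branch is dropped if it falsifies a clause whose lowest variable is $x$, or if it needs a subformula with no branches. The result is a smooth decision-DNNF formula of size $O(2^\tau n)$. Whether a model uses a node created for $x$ depends only on its values on $S_x\cup\{x\}$. The context width is at most $\tau+1$.
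\end{itemize}

\subsection{Bounding the Stable Precision}

For a partial assignment $\sigma$, write $w(\phi\land\sigma)$ for the total weight of the models extending $\sigma$. Because of cancellation, this can be much larger than $w(\phi)$, and their ratio need not have a finite mean. Its square root does.

\begin{lemma}
\label{lem:moment}
Let $\phi$ be satisfiable, let the weights be $B$-regular, and let $K=1+3B$. For every partial assignment $\sigma$ to $j$ variables,
\[
\Exp\,\bigl|w(\phi\land\sigma)/w(\phi)\bigr|^{1/2}\;\leq\;K^{j}.
\]
\end{lemma}

We first claim that $\Exp|1+\lambda\rho|^{-1/2}\leq K$ for every real $\lambda$, where $\rho$ is the ratio of the two weights of a variable, in either order. This is clear for $\lambda=0$. Otherwise $y=|\lambda\rho|$ has density at most $B/y$, and $|1+\lambda\rho|\geq|1-y|$. The expectation is then at most
\[
1+B\int_0^2\bigl(|1-y|^{-1/2}-1\bigr)\frac{dy}{y}
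\;\leq\;1+B\int_0^1(1-y)^{-1/2}\,dy+B\int_1^2\bigl((y-1)^{-1/2}-1\bigr)dy\;=\;K.
\]

Now let $\sigma=\{\ell_1,\ldots,\ell_j\}$. We may assume that some model extends $\sigma$. Let $W_i=w(\phi\land\ell_1\land\cdots\land\ell_i)$, with $W_0=w(\phi)$. Up to a nonzero factor, each $W_i$ is a nonzero multilinear polynomial in the weight ratios. These ratios are independent and have no atoms, and so $W_i\neq0$ almost surely. Splitting $W_{i-1}$ on the variable of $\ell_i$ gives
\[
W_{i-1}/W_i\;=\;1+\lambda_i\,w(\obar{\ell}_i)/w(\ell_i),
\]
where $\lambda_i$ does not depend on the weights of the variables of $\ell_1,\ldots,\ell_i$. In the product $|W_j/W_0|^{1/2}=\prod_i|W_{i-1}/W_i|^{-1/2}$, only the first factor involves the variable of $\ell_1$. Integrating over its weights replaces that factor by at most $K$. Repeating this for $\ell_2,\ldots,\ell_j$ proves the lemma. \hfill$\Box$

\begin{theorem}
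\label{thm:random}
Let $\phi$ be a fixed d-DNNF formula of context width at most $k$ whose circuit has $m$ nodes, and let the weights be $B$-regular. For $0<\beta<1$, with probability at least $1-\beta$,
\begin{equation}
\pstar(D)\;\leq\;D\log_210+2\log_2(2m/\beta)+2k\log_2(2+6B). \label{eqn:random}
\end{equation}
\end{theorem}

The proof bounds all orders of the error at once. By~(\ref{eqn:trace}), for each set $J$ of nodes, the coefficient of $\prod_{g\in J}\delta_g$ in $F$ is the weight of the intersection of their contexts. Choose one of the defining partial assignments for each $g\in J$. The consistent choices partition this intersection. The coefficient is thus a sum of at most $2^{k|J|}$ terms $w(\phi\land\sigma)$, each with at most $k|J|$ literals in $\sigma$.

Let $q$ be the right side of~(\ref{eqn:random}), and let $E$ be the maximum of $|F(\delta)-V|/|V|$ over $\|\delta\|_\infty\leq2^{-q}$. The square root is subadditive, and so Lemma~\ref{lem:moment} gives
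\[
\Exp\sqrt{E}\;\leq\;\sum_{J\neq\emptyset}\bigl(2^{-q/2}(2K)^k\bigr)^{|J|}
\;=\;\Bigl(1+\frac{\beta\,10^{-D/2}}{2m}\Bigr)^m-1\;\leq\;\beta\,10^{-D/2}.
\]
By Markov's inequality, $E>10^{-D}$ with probability at most $\beta$. \hfill$\Box$

\medskip

For constant $B$, Equation~\ref{eqn:random} is a counterpart, for mixed signs, of Bryant's logarithmic bound. Combined with Theorem~\ref{thm:test}, it shows that $O(D+k+\log(m/\beta))$ bits suffice to compute and certify $D$ digits, with probability at least $1-\beta$ over the weights. The soundness of the certificate does not depend on the weights being random.

\subsection{Comparison with Interval Arithmetic}

An interval evaluation encloses each weight between two $p$-bit numbers and applies each operation to the intervals of its arguments, rounding outward. It cannot see that errors reaching a node along different paths may cancel. This is costly even for the formula $\pi_n=\bigwedge_{i<n}(x_i\lor x_{i+1})$, which has treewidth one. Its smooth OBDD has root $\phi_1$, where $\phi'_n=x_n$, $\phi_n=x_n\lor\obar{x}_n$, and, for $i<n$,
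\[
\phi'_i=x_i\land\phi_{i+1},\qquad\phi_i=\phi'_i\lor(\obar{x}_i\land\phi'_{i+1}).
\]
It has at most $5n$ nodes. Its context width is one, since a model uses $\phi'_i$ and $\phi_{i+1}$ exactly when $x_i$ is true, and it uses $\obar{x}_i\land\phi'_{i+1}$ exactly when $x_i$ is false.

\begin{theorem}
\label{thm:interval}
Evaluate this OBDD directly, with uniform weights.
\begin{enumerate}
\item With probability at least $1-1/n$, the perturbation test accepts at a precision $p=O(D+\log n)$.
\item With probability $1-e^{-\Omega(n)}$, interval evaluation at any precision $p\leq n/30$ returns an interval wider than $|w(\pi_n)|$.
\end{enumerate}
\end{theorem}

The first part follows from Theorems~\ref{thm:test} and~\ref{thm:random}. For the second, let $N=\sum_\alpha|w(\alpha)|$ and $\mu=\max_\alpha|w(\alpha)|$, both taken over the models.
\begin{enumerate}
\item Almost surely no weight is a floating-point number, and so the interval for a literal $\ell$ has width at least $2^{-p}|w(\ell)|$. The width of a sum is at least the sum of the widths. Multiplying by the interval for $\ell$ multiplies the width by at least $|w(\ell)|$. By induction, the final width is at least $2^{-p}N$.

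\item Take a model attaining $\mu$, and form $\lfloor n/3\rfloor$ disjoint windows of three consecutive variables. In each window, choose a false variable if there is one, and the middle variable otherwise. Flipping any subset of the chosen variables gives another model. For each variable, the ratio of the smaller weight magnitude to the larger is uniform on $[0,1]$. Let $\theta_j$ be the least of these ratios in window $j$. Then $N\geq\mu\prod_j(1+\theta_j)\geq\mu\,2^{\sum_j\theta_j}$. The $\theta_j$ are independent with mean $1/4$. By Hoeffding's inequality, $\mu\leq2^{-0.08n}N$ with probability $1-e^{-\Omega(n)}$.

\item Condition on magnitudes for which this holds. The signs of distinct models are uncorrelated, and so $\Exp\,w(\pi_n)^2=\sum_\alpha w(\alpha)^2\leq\mu N\leq2^{-0.08n}N^2$. By Markov's inequality, $|w(\pi_n)|\leq2^{-0.035n}N$ except with probability $2^{-0.01n}$.
\end{enumerate}
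Since $1/30<0.035$, the final width exceeds $|w(\pi_n)|$. \hfill$\Box$

\medskip

On this circuit, for fixed $D$ and $r$, the perturbation test performs $O(n)$ operations on numbers of $O(\log n)$ bits. A successful interval evaluation performs $\Theta(n)$ operations on numbers of $\Omega(n)$ bits. The comparison is for a given compiled formula, and a differently structured circuit for $\pi_n$ can be more favorable to intervals.

\subsection{A Challenging Formula}

One might hope that random signs alone prevent serious cancellation. They do not. For $n=3j$, consider
\[
\chi_n=\bigwedge_{i=1}^{j}\,(x_i\lor x'_i\lor y_1\lor\cdots\lor y_j).
\]
Under the order $x_1,x'_1,\ldots,x_j,x'_j,y_1,\ldots,y_j$, its reduced OBDD has $O(n)$ nodes.

\begin{theorem}
\label{thm:wide}
With uniform weights, the rescaled circuit of this OBDD has $\pstar(1)\geq n/12$ with probability tending to $1$.
\end{theorem}

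Let $u$ and $v$ be the rescaled weights of $\bigwedge_i(x_i\lor x'_i)$ and $\bigwedge_i\obar{y}_i$. The rescaled count is $1-(1-u)v$. The context of the node for $y_1\lor\cdots\lor y_j$ has rescaled weight $(1-u)(1-v)$. By~(\ref{eqn:trace}), a perturbation at this node alone is amplified by the factor
\begin{equation}
\frac{|(1-u)(1-v)|}{|1-(1-u)v|}\;\geq\;\frac{|1-v|}{|1-u|^{-1}+|v|}. \label{eqn:amplify}
\end{equation}
Both $u$ and $v$ are products of $j$ independent, identically distributed factors. Let $a,b,a',b'$ be independent and uniform on $[-1,1]$. Integration gives $\Exp\ln|a|=-1$ and $\Exp\ln|a+b|=\ln2-3/2$.

A factor of $v$ is distributed as $b/(a+b)$. The logarithm of its magnitude has mean $1/2-\ln2<-0.19$.

A factor of $u$ is distributed as $\bigl(a(a'+b')+ba'\bigr)/\bigl((a+b)(a'+b')\bigr)$. For every real $t$ we have $\Exp\ln|a+t|\geq-1$, since $[-1,1]$ minimizes the integral of $\ln|s|$ among intervals of length two. The logarithm of the magnitude of the numerator therefore has mean at least $\Exp\ln\max(|a'+b'|,|a'|)-1$. Let $M=\max(|a'|,|b'|)$, so that $\Exp\ln M=-1/2$. Then $\max(|a'+b'|,|a'|)$ is distributed as $M(1+\theta)$, $M$, or $M\max(\theta,1-\theta)$, with probabilities $1/2$, $1/4$, and $1/4$, where $\theta$ is uniform on $[0,1]$. Its logarithm has mean
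\[
-\tfrac12+\tfrac12(2\ln2-1)+\tfrac14(\ln2-1)\;=\;\tfrac54(\ln2-1).
\]
The mean for the whole factor is thus at least $\tfrac54(\ln2-1)-1-2(\ln2-\tfrac32)=\tfrac34(1-\ln2)>0.19$.

By the law of large numbers, $|u|\geq e^{0.19j}$ and $|v|\leq e^{-0.19j}$ with probability tending to $1$. For large $n$, the factor~(\ref{eqn:amplify}) is then at least $e^{0.19j}/3>2^{n/12}$. \hfill$\Box$

\medskip

Since context width never exceeds $n$, the linear dependence on $k$ in Theorem~\ref{thm:random} cannot be improved in general.

\section{Conclusions}
\label{sect:conclusion}

Negative weights can make a weighted model count unstable, but they need not make a stable count expensive to certify. For every d-DNNF formula and every weight assignment, $r$ randomly perturbed evaluations give a guarantee that fails with probability at most $2^{-r}$, using $O(\log m)$ bits more than the stable precision. For regular random weights and small context width, the stable precision is itself small, even in cases where interval arithmetic needs a linear number of bits. We do not know whether a deterministic method can match~(\ref{eqn:main}) with a near-linear number of operations. It also remains to measure the context widths produced by practical compilers and the cost of the test on their output.

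\end{document}
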